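# Covering Subject to a Matroid Constraint: A Dichotomy for Hereditary Classes of Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study knapsack cover with overlapping items under a matroid constraint. Each item has a *cost* and covers some points, and each point has a *size*. The task is to find a cheapest independent set of items that covers points of total size at least a demand $D$.

We classify this problem on every class of set systems that is closed under deleting items and points. The answer depends on one pattern with three items and two points, which we call a *fork*. If the class has a bound on the number of pairwise separated forks, then for all matroids there is a polynomial time 2-approximation, and maximum coverage and minimum cost set cover are solvable exactly. For every other class, feasibility is NP-hard already with a partition matroid.

The algorithm rests on a structure theorem that reduces any system with boundedly many separated forks to polynomially many laminar ones. The laminar case requires a 2-approximation for knapsack cover subject to two matroids, which answers a question of Chakaravarthy, Choudhury, Natarajan and Roy.

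**Keywords and phrases** Approximation algorithms, matroid constraints, set cover, dichotomy, VC dimension

## 1 Introduction

This paper is about the *Partial Cover* problem subject to a *Matroid* constraint, abbreviated PCM. Its input contains a set system $\Sigma$, which consists of a set $U$ of items, a set $P$ of points, and for each point $x$ the set $U_x\subseteq U$ of items that *cover* $x$. Item $i$ has a cost $c(i)$ and point $x$ has a size $s(x)$. The input also contains a demand $D$ and a matroid $\mathcal M$ on $U$. A set $S\subseteq U$ is feasible if it is independent in $\mathcal M$ and the points that it covers have total size at least $D$. We seek a feasible set of minimum cost.

For example, a buyer may have a list of jobs and several offers from each supplier, where each offer handles some of the jobs. At most one offer per supplier can be accepted, and a job handled twice counts only once.

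When each item covers a single point of its own, PCM is the problem KCM of knapsack cover subject to a matroid constraint. Chakaravarthy, Choudhury, Natarajan and Roy [5] gave a PTAS for KCM. They also showed that a matroid constraint makes feasibility NP-hard for interval cover and for vertex cover, and they expected most covering problems to behave in this way. This raises two questions. Which covering problems can be combined with a matroid? When feasibility is tractable, can the cost be approximated?

We answer both questions for all *hereditary* classes of set systems, that is, classes closed under isomorphism and under deleting items and points.

A *fork* consists of three items $a,e,b$ and two points $x,y$ with
$$U_x\cap\{a,e,b\}=\{a,e\},\qquad U_y\cap\{a,e,b\}=\{e,b\}.$$
To cover both points with these items, one takes the *middle* item $e$ or both *outer* items $a,b$. Two forks are *separated* if no item of either covers a point of the other. In particular, separated forks are disjoint. The *fork number* $\varphi(\Sigma)$ is the largest number of pairwise separated forks in $\Sigma$.

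▶ **Theorem 1.** *Let $\mathcal C$ be a hereditary class of set systems.*

*(i) Suppose that the fork number is bounded on $\mathcal C$. Then PCM on $\mathcal C$, with any matroid given by an independence oracle, has a deterministic polynomial time 2-approximation. One can also find in polynomial time a cheapest set among the independent sets of maximum covered size. In particular, feasibility and the case $D=s(P)$ are solvable exactly.*

*(ii) Suppose that the fork number is unbounded on $\mathcal C$. Then feasibility of PCM on $\mathcal C$ is NP-hard, even with a partition matroid, unit sizes and $D=|P|$. For an absolute constant $\gamma>0$, it is NP-hard to distinguish feasible instances of this kind from those in which every independent set leaves a $\gamma$ fraction of the points uncovered. For matroids given by an oracle, feasibility requires exponentially many queries, even for randomized algorithms.*

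Thus, on hereditary classes, feasibility is the only obstacle to a constant factor. Unless P = NP, a class on which feasibility is tractable for partition matroids admits a 2-approximation for all matroids.

The fork number is zero exactly when the sets $U_x$ form a laminar family, as they do in KCM. It is at most $d$ when they can be split into one laminar family and $d$ chains, however these cross each other. Indeed, each fork then has a point in one of the chains, and separated forks cannot use the same chain. Interval cover and vertex cover have unbounded fork number, so Theorem 1 accounts for both hard examples of [5].

## 2 Our Contribution & Techniques

Most of the work is in part (i). Let $N=|U|+|P|$. A *thinning* of $\Sigma$ is a system on the same items and points in which each $U_x$ is replaced by a subset $U'_x$. It is *faithful* to a set $S\subseteq U$ if $S$ covers the same points in the thinning as in $\Sigma$.

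▶ **Theorem 2.** *Let $\Sigma$ have fork number $\varphi\ge1$. In time $N^{O(\varphi^6)}$ one can list laminar thinnings of $\Sigma$ such that, for every $S\subseteq U$, one of them is faithful to $S$. Such a list can also be computed in time $N^{O(\varphi\log N)}$. Every such list has at least $2^\varphi$ members.*

The list does not depend on the costs, the sizes or the matroid. For bounded $\varphi$, it expresses every weighted coverage function on $\Sigma$ as the maximum of polynomially many laminar coverage functions.

The starting point is that some item covers a point in an $\Omega(1/\varphi)$ fraction of all forks. Branching on such items gives the quasi-polynomial bound. It does not directly give a polynomial bound, since $\log N$ rounds may pass before all forks disappear.

To remove the logarithm, we use short *hints* about the unknown solution $S$. A hint either names an item of $S$, or uses a bounded number of points to describe a possibly large set of items outside $S$. For every distribution on the forks, some hint disposes of a constant fraction of them. The minimax theorem turns this into a distribution on hints that disposes of each fork with constant probability. Finally, a bounded fork number implies a bounded VC dimension, so a bounded number of hints disposes of all forks.

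The laminar case is not immediate either, because it contains knapsack cover subject to *two* matroids. Whether that problem has a constant factor approximation is the principal open question of [5].

▶ **Theorem 3.** *Given two matroids on a set $E$ by independence oracles, costs and sizes $c,s:E\to\mathbb Z_{\ge0}$, and a demand $D$, one can find in deterministic polynomial time a common independent set of size at least $D$ whose cost is at most twice the minimum, or report that none exists. The same holds for common bases.*

With one matroid, a basic solution of the natural LP has at most two fractional variables [5]. With two, it may be fractional along a long and expensive alternating cycle. We therefore use a local search that only adds elements of cheap cycles. Its Lagrange multiplier is chosen so that any improvement that exceeds the budget also meets the demand.

## 3 Other Results

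The fork number also governs each individual set system. For a fixed $\Sigma$, with the sizes, the demand and the matroid as input, it determines the logarithm of the query complexity of feasibility up to a factor $O(\log^2N)$.

▶ **Theorem 4.** *Let $\Sigma$ be any set system of fork number $\varphi\ge2$.*

*(i) The tasks of Theorem 1(i) can be carried out on $\Sigma$ in time $N^{O(\min\{\varphi^6,\ \varphi\log N\})}$ times a polynomial in the input length.*

*(ii) There are sizes in $\{0,1\}$ and a demand for which deciding feasibility on $\Sigma$, with error probability at most $1/3$, requires at least $2^{\lfloor\varphi/2\rfloor}/3$ independence queries.*

The exponent of $N$ must grow with $\varphi$ in the worst case.

▶ **Theorem 5.** *For all $g,q\ge2$ there is a set system with $N=O(gq)$ and $\varphi\le2g$ on which deciding whether some independent set covers all points, with error probability at most $1/3$, requires at least $q^g/3$ independence queries.*

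## 4 Related Work

The approximability of KCM is settled. It has an EPTAS [7], and it has no FPTAS in the oracle model [6]. For two matroids, Doron-Arad, Shachnai and Shmerler [7] rule out an EPTAS unless FPT = W[1]. The PTAS of Berger et al. [3] for budgeted matroid intersection gives cost at most the optimum, but guarantees size only $(1-\epsilon)D$. We know of no published constant factor that meets the demand for two general matroids.

Searching for cycles of bounded cost is an earlier idea. It was used for disjoint restricted shortest paths by Guo et al. [13], and for approximate exact matching in bipartite graphs by El Maalouly [9] and Dürr et al. [8]. Section 6 follows this idea.

On arbitrary set systems, maximum coverage under a matroid constraint has a $(1-1/e)$-approximation [4], which is optimal unless P = NP [10]. Laminar coverage functions are $M^\natural$-concave, so their exact maximization under a matroid constraint is known [20].

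The closest relatives of Theorem 2 concern stable sets in graphs. A graph without a large induced matching has polynomially many maximal stable sets [2]. Galby et al. [11], building on Lozin [17], consider graphs with no induced union of $k$ three-vertex paths. They cover all stable sets by polynomially many induced disjoint unions of cliques.

Our quasi-polynomial branching follows Gartland and Lokshtanov [12] and Pilipczuk, Pilipczuk and Rzążewski [21]. The combination of duality and nets goes back to Alon and Kleitman [1]. Our two rounds of sampling follow the sample compression scheme of Moran and Yehudayoff [19].

The lower bounds use standard constructions: formulas with three occurrences per variable [23], and the matroids that make matroid parity hard in the oracle model [15, 16].

### 4.1 Organization

Section 5 collects notation and known theorems. Section 6 proves Theorem 3 and solves the laminar case. Section 7 proves Theorem 2 and derives the algorithms for arbitrary set systems. Section 8 proves the hardness results, and Section 9 lists open problems.

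## 5 Preliminaries

**Sets:** We write $f(A)=\sum_{i\in A}f(i)$, and $\chi(A)$ for the characteristic vector of $A$. The set of points covered by $S\subseteq U$ is $P(S)$. Costs, sizes and demands are nonnegative integers in binary. A set system is *laminar* if any two sets $U_x,U_y$ are disjoint or nested. Equivalently, it has no fork.

**Matroids:** Matroids are given by independence oracles. We use two standard facts [22, Chapters 39 and 41].

- **(M1)** For bases $B,B^*$ of a matroid, there is a bijection $\sigma:B\setminus B^*\to B^*\setminus B$ such that every $B-b+\sigma(b)$ is a base.
- **(M2)** The intersection of the base polytopes of two matroids is the convex hull of their common bases. A common base of maximum weight inside a given set can be found in polynomial time, if one exists.

**VC dimension:** Let $\mathcal R$ be a family of subsets of a finite set $\Omega$. Its *traces* on $A\subseteq\Omega$ are the sets $R\cap A$ with $R\in\mathcal R$. It *shatters* $A$ if it has $2^{|A|}$ traces on $A$. Its VC dimension is the largest size of a shattered set.

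Suppose that this dimension is at most $d$, where $d\ge1$. Let $\mu$ be a distribution on $\Omega$ and let $0<\epsilon\le1/2$. The following hold with an absolute constant $C$ [14, 18, 24].

- **(V1)** The family has at most $(|A|+1)^d$ traces on any set $A$.
- **(V2)** For every integer $t\ge Cd\epsilon^{-2}\log(d/\epsilon)$, there is a sequence of $t$ elements such that, for every $R\in\mathcal R$, the fraction of the sequence lying in $R$ is within $\epsilon$ of $\mu(R)$.
- **(V3)** Some set of at most $Cd\epsilon^{-1}\log(d/\epsilon)$ elements meets every $R\in\mathcal R$ with $\mu(R)\ge\epsilon$.

## 6 PCM with Laminar Set Systems

We begin with two matroids $\mathcal M_1,\mathcal M_2$ on a set $E$ of $n$ elements, with costs $c$ and sizes $s$. Let $K\ge0$ be an integer budget.

▶ **Lemma 6.** *Given a common base $B$ and weights $w:E\to\mathbb Q$, one can find a common base $B'$ with $c(B'\setminus B)\le K$ such that*
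$$w(B')-w(B)\ \ge\ \frac{w(B^*)-w(B)}{n^2}$$
*for every common base $B^*$ with $c(B^*)\le K$. The running time is polynomial in $K$ and the input length.*

**Proof.** Build a digraph on $E$. For $b\in B$ and $e\notin B$, include the arc $b\to e$ if $B-b+e$ is a base of $\mathcal M_1$. Include the arc $e\to b$ if it is a base of $\mathcal M_2$.

A closed walk $b_1,e_1,\dots,b_\ell,e_\ell,b_{\ell+1}=b_1$ has *gain* $\sum_j(w(e_j)-w(b_j))$ and *price* $\sum_jc(e_j)$, with repetitions counted. Find a closed walk of maximum gain $g$ subject to $\ell\le n$ and price at most $K$. This is a dynamic program over the first vertex, the current vertex, the length and the price.

If no such walk has positive gain, return $B$. Otherwise, return a maximum weight common base $B'$ inside $B\cup\{e_1,\dots,e_\ell\}$. In both cases $c(B'\setminus B)\le K$ and $w(B')\ge w(B)$.

Let $c(B^*)\le K$ and $\Delta=w(B^*)-w(B)>0$. Applying (M1) to both matroids partitions $B\triangle B^*$ into at most $n$ directed cycles. Each has price at most $K$, and their gains sum to $\Delta$. Hence $g\ge\Delta/n$.

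For the walk that was found, consider the vector
$$z=\chi(B)+\frac1\ell\sum_{j=1}^{\ell}\bigl(\chi(\{e_j\})-\chi(\{b_j\})\bigr).$$
It is the average of the bases $B-b_j+e_j$ of $\mathcal M_1$. It is also the average of the bases $B-b_{j+1}+e_j$ of $\mathcal M_2$. By (M2), it is a convex combination of common bases, all contained in its support. Therefore
$$w(B')\ge w\cdot z=w(B)+g/\ell\ge w(B)+\Delta/n^2.$$
◀

▶ **Lemma 7.** *Suppose that a common base $B^*$ has $c(B^*)\le K$ and $s(B^*)\ge D$. Then a common base of cost at most $2K$ and size at least $D$ can be found in time polynomial in $K$ and the input length.*

**Proof.** Start with a common base $B$ of minimum cost. As long as $s(B)<D$, we maintain $c(B)\le K$ and set
$$\lambda=\lambda(B)=\frac{D-s(B)}{K+1-c(B)},\qquad w=s-\lambda c.$$
Then $1/(K+1)\le\lambda\le D$ and $w(B)=D-\lambda(K+1)$. Also $w(B^*)\ge D-\lambda K=w(B)+\lambda$.

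Lemma 6 gives a common base $B'$ with $c(B')\le2K$ and $w(B')\ge w(B)+\lambda/n^2$. The last inequality rearranges to
$$D-s(B')\le\lambda\Bigl(K+1-c(B')-\frac1{n^2}\Bigr).\tag{1}$$
If $s(B')\ge D$, return $B'$. Otherwise the right side of (1) is positive. Since costs are integers, $c(B')\le K$. Dividing (1) by $K+1-c(B')$ gives
$$\lambda(B')\le\Bigl(1-\frac1{n^2(K+1)}\Bigr)\lambda(B).$$
Replace $B$ by $B'$ and repeat. By the bounds on $\lambda$, there are at most $1+n^2(K+1)\ln(D(K+1))$ iterations. ◀

**Proof (of Theorem 3).** Consider common bases first. By (M2), we can test feasibility and test whether there is a solution of cost zero. So let $B^*$ be an optimal solution of cost $\mathrm{OPT}>0$.

Guess its costliest element $e^*$, and put $\beta=c(e^*)$. Define $\hat c(e^*)=0$, and $\hat c(e)=\lfloor nc(e)/\beta\rfloor$ for $e\ne e^*$. Guess also $K=\hat c(B^*)$, which is an integer between $0$ and $n^2$. Note that $\beta K/n\le\mathrm{OPT}-\beta$.

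Lemma 7 with costs $\hat c$ returns a common base $B$ with $s(B)\ge D$ and
$$c(B)\le\beta+\frac\beta n\bigl(\hat c(B)+n\bigr)\le2\beta+\frac{2\beta K}{n}\le2\,\mathrm{OPT}.$$
We try all guesses and keep the cheapest output. A run is abandoned if its initial base exceeds the budget or if (1) fails, so every run takes polynomial time.

For common independent sets, add $n$ elements of cost and size zero that are free in both matroids. Then truncate both matroids to rank $n$. The intersections of the new common bases with $E$ are exactly the original common independent sets. ◀

▶ **Lemma 8.** *The conclusions of Theorem 1(i) hold for laminar set systems.*

**Proof.** Let $\mathcal L$ consist of the nonempty sets $U_x$ and all singletons. Inclusion makes $\mathcal L$ a forest whose leaves are the singletons. Create two elements $y_L,z_L$ for each $L\in\mathcal L$.

Let $\mathcal M_2$ be the partition matroid whose bases contain one element of each pair $\{y_L,z_L\}$. Let $\mathcal M_1$ be the truncation to rank $|\mathcal L|$ of the direct sum of the following matroids:

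- a copy of $\mathcal M$ on the elements $y_{\{i\}}$;
- for each non-leaf $L$ with children $L_1,\dots,L_d$, the uniform matroid of rank $d$ on $\{y_L,z_{L_1},\dots,z_{L_d}\}$;
- the free matroid on the elements $z_L$ of the roots.

The set of all $z_L$ is a common base. Give $y_{\{i\}}$ the cost $c(i)$, and give $y_L$ the total size of the points $x$ with $U_x=L$. All other costs and sizes are zero.

Let $B$ be a common base and $S=\{i:y_{\{i\}}\in B\}$. Then $S$ is independent and $c(S)=c(B)$. If $y_L\in B$ for a non-leaf $L$, then some child $L'$ has $z_{L'}\notin B$, and so $y_{L'}\in B$. By induction, $y_L\in B$ implies $L\cap S\ne\emptyset$. Thus $s(P(S))\ge s(B)$.

Conversely, let $S$ be independent. Choose $y_L$ when $L$ meets $S$, and $z_L$ otherwise. This gives a common base of cost $c(S)$ and size $s(P(S))$.

Theorem 3 now gives the 2-approximation. Maximizing $(c(U)+1)s-c$ over the common bases gives a cheapest independent set of maximum covered size. ◀

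There is also a reduction in the other direction. Given two matroids of equal rank on $E$, use items $e,e'$ for each $e\in E$. Take $\mathcal M_1$ on the unprimed items and the dual of $\mathcal M_2$ on the primed items, which cost nothing. Let $e$ alone cover a point of size $s(e)$, and let $e,e'$ both cover a point of size $s(E)+1$. The demand $|E|(s(E)+1)+D$ forces an item from every pair. Since the direct sum has rank $|E|$, the solutions of this laminar instance correspond to the common bases of size at least $D$.

## 7 PCM with Arbitrary Set Systems

Fix a set system $\Sigma$ of fork number $\varphi\ge1$, and put
$$k=\varphi+1,\qquad\eta=\frac1{12k}.$$
We can compute $\varphi$ by exhaustive search in time $N^{O(k)}$.

A *box* is a pair $(I,W)$ with $I\subseteq W\subseteq U$. It *contains* the sets $S$ with $I\subseteq S\subseteq W$. A fork is *live* in the box if its three items lie in $W$ and neither of its points is covered by $I$. A box with no live fork is *clean*.

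▶ **Lemma 9.** *From a clean box one can compute a laminar thinning that is faithful to every set in the box.*

**Proof.** For $x\in P(I)$, let $U'_x$ consist of one item of $I\cap U_x$. For every other point, let $U'_x=U_x\cap W$. If $I\subseteq S\subseteq W$, then $S$ meets $U'_x$ exactly when it meets $U_x$.

Suppose that $U'_x$ and $U'_y$ are neither disjoint nor nested. Neither is a singleton, so $x,y\notin P(I)$. Items chosen from $U'_x\setminus U'_y$, $U'_x\cap U'_y$ and $U'_y\setminus U'_x$ then form a live fork with $x,y$. This is a contradiction. ◀

It therefore suffices to cover $2^U$ by few clean boxes. For an item $i$, let $R_i$ be the set of forks that have a point covered by $i$.

▶ **Lemma 10.** *Let $\pi$ be a distribution on the forks. With probability at least $\eta$, a fork drawn from $\pi$ contains an item $i$ with $\pi(R_i)\ge\eta$.*

**Proof.** Let $p(F)$ be the $\pi$-mass of the forks that are not separated from $F$, including $F$ itself. Give each fork $F$ in the support an independent exponential clock of rate $\pi(F)$. Select $F$ if its clock rings first among the forks not separated from it. This happens with probability $\pi(F)/p(F)$.

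The selected forks are pairwise separated, so $\sum_F\pi(F)/p(F)\le\varphi$. By Jensen's inequality, $\mathbb E\,p(F)\ge1/k$.

Thus two independent forks $F,F'$ fail to be separated with probability at least $1/k$. By symmetry, some item of $F$ covers a point of $F'$ with probability at least $1/(2k)$.

Let $h(F)$ be the largest value of $\pi(R_i)$ over the three items of $F$. The union bound gives $3\,\mathbb E\,h(F)\ge1/(2k)$. Since $h\le1$, we obtain
$$2\eta\le\mathbb E\,h(F)\le\eta+\Pr[h(F)\ge\eta].$$
◀

▶ **Lemma 11.** *The sets $U_x$ have at most $(q+1)^{3k}$ traces on any $q$ items. The sets $P(\{i\})$ have at most $(q+1)^{2k}$ traces on any $q$ points.*

**Proof.** Suppose that the sets $U_x$ shatter $3k$ items $a_j,e_j,b_j$, where $1\le j\le k$. Then there are points with traces exactly $\{a_j,e_j\}$ and $\{e_j,b_j\}$ for each $j$. This gives $k$ separated forks.

Similarly, suppose that the sets $P(\{i\})$ shatter $2k$ points $x_j,y_j$. Then items with traces $\{x_j\}$, $\{x_j,y_j\}$ and $\{y_j\}$ give $k$ separated forks.

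Both cases contradict $\varphi<k$, so (V1) applies. ◀

**Proof (of Theorem 2).** We prove the three assertions in turn.

*The polynomial bound.* Any $q$ forks have at most $2q$ points. By Lemma 11, the sets $R_i$ have at most $(2q+1)^{2k}$ traces on these forks. Hence the family $\{R_i\}$ has VC dimension $O(k\log k)$. Fix $t=O(k^3\log^2k)$, depending only on $k$, for which (V2) applies to this family with $\epsilon=\eta/4$.

For a sequence $Z$ of $t$ forks, define
$$H(Z)=\{i\in U:\text{ at least }\eta t/2\text{ entries of }Z\text{ lie in }R_i\}.$$

Now fix $S\subseteq U$. There are two kinds of *hints* for $S$:

- An item $i\in S$ is a hint. It *kills* the forks in $R_i$.
- A sequence $Z$ of $t$ forks with $H(Z)\cap S=\emptyset$ is a hint. It *kills* the forks that have an item in $H(Z)$.

▶ **Claim 12.** For every distribution $\pi$ on the forks, some hint kills forks of total mass at least $\eta/4$.

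**Proof.** If some $i\in S$ has $\pi(R_i)\ge\eta/4$, take that item. Otherwise, let $Z$ be the sequence given by (V2) for $\pi$.

For $i\in S$, the fraction of $Z$ lying in $R_i$ is less than $\eta/4+\eta/4$. So $H(Z)\cap S=\emptyset$, and $Z$ is a hint.

For an item with $\pi(R_i)\ge\eta$, this fraction is at least $3\eta/4$, so $i\in H(Z)$. By Lemma 10, $Z$ kills mass at least $\eta$. ◀

There are finitely many hints and forks. By the minimax theorem and Claim 12, there is a distribution $\mu$ on the hints under which every fork is killed with probability at least $\eta/4$. Let $K_F$ be the set of hints that kill $F$, so that $\mu(K_F)\ge\eta/4$.

▶ **Claim 13.** The family $\{K_F\}$ has VC dimension $O(k\log k)$.

**Proof.** Take $q$ hints. Let $A$ be the set of those that are items, and let $X$ be the set of points appearing in those that are sequences. Then $|A|\le q$ and $|X|\le2qt$.

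Which of the item hints kill a fork is determined by the traces of its two points on $A$. For each of the sequence hints $Z$, membership of an item $i$ in $H(Z)$ is determined by $P(\{i\})\cap X$. So which of the sequence hints kill a fork is determined by the traces of its three items on $X$.

If the $q$ hints are shattered, Lemma 11 therefore gives
$$2^q\le(q+1)^{6k}(2qt+1)^{6k}.$$
As $t$ is polynomial in $k$, this forces $q=O(k\log k)$. ◀

By (V3), some set of at most $q_0=O(k^2\log^2k)$ hints kills every fork, where $q_0$ depends only on $k$. Let $I$ be the set of items among these hints. Let $W$ be obtained from $U$ by removing $H(Z)$ for each sequence $Z$ among them. Then $I\subseteq S\subseteq W$. A killed fork is not live, so $(I,W)$ is clean.

The algorithm does not need to know $S$, $\pi$ or $\mu$. It enumerates every choice of at most $q_0$ items and at most $q_0$ sequences of $t$ forks. It forms the pair $(I,W)$ as above, and keeps it if it is a clean box. There are at most $N^5$ forks, so the time is $N^{O(q_0t)}=N^{O(\varphi^6)}$. Every $S$ lies in a box that is kept, and Lemma 9 gives the list.

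*The quasi-polynomial bound.* Start with the box $(\emptyset,U)$. If the current box $(I,W)$ is not clean, apply Lemma 10 to the uniform distribution on its live forks. This gives an item $i$ of a live fork such that $R_i$ contains at least an $\eta$ fraction of the live forks. Since $i$ belongs to a live fork, $i\in W\setminus I$. Recurse on the boxes $(I+i,W)$ and $(I,W-i)$.

Each path of the recursion has at most $|U|$ steps. A step of the first kind multiplies the number of live forks by at most $1-\eta$, and no step increases it. So a path has $O(k\log N)$ steps of the first kind. Hence there are $N^{O(k\log N)}$ leaves, and they are clean boxes that cover $2^U$.

*The lower bound.* Fix $\varphi$ separated forks. Consider the $2^\varphi$ sets that take from each fork either its middle item or its two outer items. Each of these sets covers every point of these forks exactly once.

A thinning that is faithful to two of the sets must keep all four incidences of a fork on which they differ. It then contains that fork, and is not laminar. ◀

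> Compute the list of laminar thinnings from Theorem 2.
> **for** each thinning $\Sigma'$ in the list **do**
> &emsp;Build the two matroids of Lemma 8 from $\Sigma'$ and $\mathcal M$.
> &emsp;Apply Theorem 3 to their common bases, with demand $D$.
> &emsp;If a base is returned, record the corresponding set of items.
> **end for**
> Return the cheapest recorded set, or report infeasibility if there is none.

**Figure 1** The approximation algorithm for PCM.

**Proof (of Theorems 1(i) and 4(i)).** If $\varphi=0$, use Lemma 8. Otherwise, run the algorithm of Figure 1.

A set that is feasible in a thinning is feasible in $\Sigma$. An optimal solution for $\Sigma$ is feasible in a thinning that is faithful to it. On that thinning, the algorithm records a set of cost at most $2\,\mathrm{OPT}$.

For the exact statement, solve each thinning exactly by Lemma 8. Return the best of the resulting sets, comparing first by covered size and then by cost. The same two observations show that this set is optimal. The running times follow from Theorem 2. ◀

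## 8 Many Forks

A hereditary class of unbounded fork number contains, for every $r$, the system consisting of exactly $r$ separated forks. We show that these systems are already hard.

▶ **Lemma 14.** *There is a constant $\gamma>0$ with the following property. For systems consisting of separated forks, with a partition matroid, it is NP-hard to distinguish whether some independent set covers all points or every independent set misses at least a $\gamma$ fraction of them.*

**Proof.** Consider CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses [10]. Take such a formula with $v$ variables and $5v/3$ clauses.

Replace the five occurrences of each variable by new copies $u_1,\dots,u_5$. Add the clauses $\neg u_j\vee u_{j+1}$, with indices modulo 5. Each copy now has two occurrences of one sign and one of the other.

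Make a fork for each copy. Its items are the three occurrences, with the occurrence of the minority sign in the middle. There are $10v$ points in total. The parts of the matroid are the clauses, and a clause with $\ell$ literals has capacity $\ell-1$.

If the formula is satisfiable, choose the occurrences that are false under a satisfying assignment. This set is independent. It contains the middle item or both outer items of every fork, so it covers all points.

Conversely, let an independent set $S$ miss $m$ points. Consider a fork whose two points are covered. If its middle item is in $S$, set its variable so that the middle literal is false. Otherwise both outer items are in $S$, and we make the middle literal true. In both cases, every unchosen occurrence in the fork is true.

Every clause has an unchosen occurrence. Hence a clause is satisfied whenever the forks of all its variables are covered.

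Call an original variable *good* if all five of its forks are covered. All but at most $m$ variables are good. The added clauses force the five copies of a good variable to agree. This gives an assignment to the original formula that violates at most $5m$ clauses.

In the negative case we therefore have $5m\ge\gamma_0\cdot5v/3$, that is, $m\ge(\gamma_0/30)\cdot10v$. ◀

The query bounds use the following standard construction [15, 16]. Let $r\ge2$, and let $\mathcal Q$ be a family of $r$-subsets of a set $A$, any two of which share at most $r-2$ elements. In $\mathcal M(\mathcal Q)$, a set is independent if it has at most $r$ elements and is not in $\mathcal Q$.

This is a matroid. The only nontrivial case is to extend an $(r-1)$-set $X$ from an independent $r$-set $Y\not\supseteq X$. There are at least two candidate extensions, and at most one of them belongs to $\mathcal Q$.

For $Q\in\mathcal Q$, the matroids $\mathcal M(\mathcal Q)$ and $\mathcal M(\mathcal Q\setminus\{Q\})$ differ only on the query $Q$. An algorithm that distinguishes them with error at most $1/3$ must ask $Q$ with probability at least $1/3$ when run on $\mathcal M(\mathcal Q)$. If it does so for every $Q$, it makes at least $|\mathcal Q|/3$ queries in expectation. The same holds after taking a direct sum with a fixed matroid, since each query has only one intersection with $A$.

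**Proof (of Theorems 4(ii) and 1(ii)).** Let $h=\lfloor\varphi/2\rfloor$, and fix $2h$ separated forks. Give their points size one and all other points size zero. Put $D=4h$.

Make all items outside these forks loops. On the middle items, take the uniform matroid of rank $h$. Let $A$ be the set of outer items, which form $2h$ pairs. Let $\mathcal Q$ consist of all unions of $h$ of these pairs. On $A$, take $\mathcal M(\mathcal Q)$ or one of the matroids $\mathcal M(\mathcal Q\setminus\{Q\})$.

A feasible set has at most $h$ middle items, so it contains a member of $\mathcal Q$. The instance with $\mathcal M(\mathcal Q)$ is therefore infeasible. With $\mathcal M(\mathcal Q\setminus\{Q\})$, the set $Q$ together with the middle items of the other $h$ forks is feasible. So at least $\binom{2h}{h}/3\ge2^h/3$ queries are needed, which proves Theorem 4(ii).

On a system consisting of $2h$ separated forks, we have $N=10h$, and this bound is exponential in $N$. Together with Lemma 14, this proves Theorem 1(ii). ◀

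**Proof (of Theorem 5).** Take $g$ disjoint copies of the following system. Its items are $u_1,\dots,u_q$ and $v_1,\dots,v_q$. For $0\le\ell\le q$, it has points $x_\ell,y_\ell$ with
$$U_{x_\ell}=\{u_i:i>\ell\}\cup\{v_j:j\le\ell\},\qquad U_{y_\ell}=\{v_j:j>\ell\}\cup\{u_i:i\le\ell\}.$$
A cover needs some $u_i$ for $x_0$ and some $v_j$ for $x_q$. The pair $\{u_i,v_j\}$ covers all $x_\ell$ exactly when $j\le i$, and all $y_\ell$ exactly when $i\le j$.

So the whole system has exactly $q^g$ covers with at most $2g$ items. Each has $2g$ items, and any two share at most $2g-2$. Taking these covers as $\mathcal Q$ gives the query bound.

It remains to bound the fork number. Each fork lies in one copy. In a family of separated forks, pair each outer item with the point that it covers in its fork. No item of one such pair covers the point of another.

Within a copy, the pairs have four types: $ux$, $uy$, $vx$ and $vy$. For each type the incidences are nested, so at most one pair has that type. Thus a copy holds at most two separated forks, and $\varphi\le2g$. ◀

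## 9 Discussion & Open Problems

On hereditary classes of set systems, covering under a matroid constraint either reduces to polynomially many two-matroid problems or has an NP-hard feasibility problem. In the first case, the demand can be met at twice the optimal cost.

We do not claim that the factor 2 is optimal. Theorem 2 and Lemma 8 lose nothing, so any better factor in Theorem 3 for common bases carries over to every class of bounded fork number.

The exponent $O(\varphi^6)$ in Theorem 2 is probably not tight, while Theorem 5 shows that it must be at least linear. Can a list be computed in time $N^{O(\varphi)}$?

Our classification allows points to be deleted, or equivalently to be given size zero. If every point of a fixed system must be covered, other points may make its forks harmless, and the lower bound of Theorem 4(ii) does not apply. We leave that setting open. We also leave open the classification for multicover, in which each point must be covered a prescribed number of times.

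## References

1. N. Alon and D. J. Kleitman. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Advances in Mathematics*, 96, 1992.
2. E. Balas and C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. *Networks*, 19, 1989.
3. A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.
4. G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40, 2011.
5. V. T. Chakaravarthy, A. R. Choudhury, S. R. Natarajan, and S. Roy. Knapsack cover subject to a matroid constraint. In *FSTTCS*, pages 275–286, 2013.
6. I. Doron-Arad, A. Kulik, and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. In *ICALP*, 2024.
7. I. Doron-Arad, H. Shachnai, and G. Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.
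8. A. Dürr, N. El Maalouly, and L. Wulf. An approximation algorithm for the exact matching problem in bipartite graphs. arXiv:2307.02205, 2023.
9. N. El Maalouly. Exact matching: Algorithms and related problems. arXiv:2203.13899, 2022.
10. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.
11. E. Galby, P. T. Lima, A. Munaro, and A. Nikabadi. Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs. In *ESA*, 2025.
12. P. Gartland and D. Lokshtanov. Independent set on $P_k$-free graphs in quasi-polynomial time. In *FOCS*, 2020.
13. L. Guo, K. Liao, H. Shen, and P. Li. Brief announcement: Efficient approximation algorithms for computing $k$ disjoint restricted shortest paths. In *SPAA*, 2015.
14. D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.
15. P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM J. Comput.*, 11, 1982.
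16. L. Lovász. The matroid matching problem. In *Algebraic Methods in Graph Theory*. North-Holland, 1981.
17. V. Lozin. From matchings to independent sets. *Discrete Applied Mathematics*, 231, 2017.
18. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
19. S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *J. ACM*, 63, 2016.
20. K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
21. M. Pilipczuk, M. Pilipczuk, and P. Rzążewski. Quasi-polynomial-time algorithm for independent set in $P_t$-free graphs via shrinking the space of induced paths. In *SOSA*, 2021.
22. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
23. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 1984.
24. V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.
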